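\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^\star}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\xxi}{\bm{\xi}}
\newcommand{\bxi}{\bar{\bm{\xi}}}
\newcommand{\Dl}{\bm{\Delta}}
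\newcommand{\eps}{\varepsilon}

\title{Implicit Regularization for Group Sparsity\\ at the Information-Theoretic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with weight normalization on the diagonally grouped linear network of Li, Nguyen, Hegde and Wong (2023), for signals supported on $s$ out of $L$ groups of size $d$. For Gaussian designs, their recovery theorem needs order $\kappa^2s^2(d+\log L)$ samples, where $\kappa$ is the ratio of the largest to the smallest nonzero group norm. We prove that
$\max\{(1+\eps)sd,\ Ks\log(eL/s)\}$ samples suffice, where $K\le\exp(C_\eps\sqrt{1+\log\kappa})$. From a polynomially small initialization, the early-stopped iterates attain the minimax rate $\sigma^2s(d+\log(eL/s))/n$. The leading constant is optimal, because $sd$ samples are necessary even when the support is known. For $s\ll L$, every convex penalty that respects the group symmetry needs about $2sd$ samples. For long groups, implicit regularization therefore beats all of these penalties by a factor of two. For sufficiently small initialization we also obtain exact support recovery and entrywise error bounds at the same leading constant.
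\end{abstract}

\section{Introduction}

\textbf{Motivation.} A change of parameters can turn gradient descent on an unpenalized loss into a sparse estimator. The usual benchmark for this effect is the corresponding convex penalty, and the usual goal is to match it up to constants or logarithms.

For group sparsity, the convex benchmark is itself wasteful. Suppose that the signal lives on $s$ out of $L$ groups, each of size $d$, so that it has $sd$ unknown entries. When the groups are long and $s\ll L$, minimizing the sum of the group norms takes about $2sd$ Gaussian samples. We show that gradient descent on a grouped network needs only about $sd$.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
 & Method & Gaussian samples\\
\toprule
\citet{vaskevicius}; \citet{decleves} & diagonal network, $d=1$ & $s^2$, up to logarithms\\
\citet{li} & DGLNN & $Cs^2(d+\log L)$\\
\citet{candes} & group norm minimization & $(2+o(1))sd$ if $d\gg\log L$\\
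This paper & DGLNN & $(1+\eps)sd\vee C_\eps s\log(eL/s)$\\
\bottomrule
\end{tabular}
\caption{Sufficient sample sizes when the nonzero groups have comparable norms. DGLNN stands for diagonally grouped linear neural network.}
\end{table}

\textbf{Background.} For diagonal linear networks, \citet{vaskevicius} and \citet{zhao} obtain sparse recovery by early stopping under restricted isometry assumptions. \citet{decleves} prove support recovery along the limiting trajectory with order $s^2+s\log L$ Gaussian samples. Without noise, gradient flow on these networks approaches the $\ell_1$ minimizer and inherits its sample complexity \citep{woodworth,chou}.

The closest work is \citet{li}, who introduced the grouped network and the weight-normalized algorithm studied here. Their main result (Theorem 3 there) assumes within-group distortion at most $1/(120\kappa)$ and between-group coherence at most $1/(120\kappa s)$, where $\kappa$ is the ratio of the extreme nonzero group norms. A Gaussian design needs order $\kappa^2s^2(d+\log L)$ rows to satisfy this.

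On the explicit side, \citet{djm} show that the phase transition of block soft thresholding stays away from $n=sd$ for long groups. Using state evolution in the proportional limit, they also show that approximate message passing with a James--Stein denoiser approaches $n=sd$; see also \citet{dey}. So algorithms designed for this threshold can reach it. This leads to our question:

\begin{quote}
Can the implicit regularization of gradient descent reach the threshold $n=sd$, which convex regularization misses?
\end{quote}

\textbf{Our contributions.} We answer this affirmatively for the algorithm of \citet{li}, changing only the step sizes and the initialization scale.

Our main result, Theorem~\ref{thm:main}, gives the minimax error rate once $n\ge(1+\eps)sd\vee Ks\log(eL/s)$. It is nonasymptotic, covers all $s$, $L$ and $d$, and allows arbitrary initial directions. The dependence on $s$ drops from quadratic to linear, with the optimal leading constant. The factor $\kappa^2$ disappears from the term $sd$ and becomes $\kappa^{o(1)}$ in the other term. Theorem~\ref{thm:convex} shows that no symmetric convex penalty reaches this threshold. Theorem~\ref{thm:support} gives conclusions of the form sought by \citet{li}: entrywise accuracy on the support and vanishing weights off it. Theorem~\ref{thm:det} and Corollary~\ref{cor:rip} treat deterministic designs.

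\textbf{Our techniques.} The logarithm of each group's magnitude accumulates the \emph{norm} of that group's correlation with the residual. A group is fitted when this total reaches about $\log(1/\alpha^2)$, where $\alpha$ is the initialization scale. This time scale comes from work on saddle-to-saddle dynamics \citep{berthier,pesme}, and a related picture of units accumulating utility appears in \citet{kunin}. We make it quantitative for the discrete algorithm by charging all errors to the decrease of the loss.

Near $n=sd$ the groups outside the support cannot be treated as a small perturbation, since they may cover most of the distance to being fitted. However, almost all groups, true or false, receive nearly the same baseline growth, and the true groups receive more on top of it. Our main tool is a potential that measures the remaining distance of the true groups \emph{relative to the remaining distance of the baseline}. As in the analysis of orthogonal matching pursuit by \citet{zhang}, we tolerate some false selections. To remove them we compare with a process restricted to the support, an idea of \citet{tropp}.

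\textbf{A remark on rates.} Corollary 1 of \citet{li} states the squared error $\sigma^2s\log(Ld)/n$. This has to be read for bounded $d$, since the risk is at least of order $\sigma^2sd/n$ even with known support. Our bounds track $d$, and our proofs use no result of that paper.

\section{Setup}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_3$ for the $\ell_3$ norm, $x_\pm=\max(\pm x,0)$ and $[L]=\{1,\dots,L\}$. For $U\subseteq[L]$, a subscript $U$ keeps the groups in $U$. Vectors are padded with zeros where needed.

\textbf{Observation model.} We observe $\vy=\X\ws+\xxi\in\mathbb R^n$, where $\X=[\X_1,\dots,\X_L]$ has $p$ columns in $L$ disjoint groups. A \emph{Gaussian design} has independent $N(0,1)$ entries and groups of equal size $d$. The signal $\ws$ is fixed, with group support $S$ of size $s\ge1$. For $l\in S$ write $\ws_l=a_l^\star\vv_l^\star$ with $\norm{\vv_l^\star}=1$. Let $J$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain some $a_l^\star$. With $\kappa=\max_Sa_l^\star/\min_Sa_l^\star$,
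\[
J\le\min\{s,\ 2+\log_2\kappa\}.
\]

Put $\A=\X/\sqrt n$, $\vb=\vy/\sqrt n$ and $\bxi=\xxi/\sqrt n$. For $I\subseteq[L]$, let $\Pj_I$ be the orthogonal projection onto the range of $\A_I$, and define
\[
\vr^I=(\Id-\Pj_I)\vb,\qquad q_l^I=\norm{\A_l^\top\vr^I},\qquad h^I=\norm{\ws_{S\setminus I}}.
\]
These are the residual, the group correlations and the missing signal after a least squares fit on $I$. Note that $q_l^I=0$ for $l\in I$. The analysis of the algorithm rests on the following condition.

\begin{assumption}\label{ass}
The parameters are $\lambda\in(0,1]$, $\chi\in[0,6]$, $\omega\in[0,1]$, $\rho>0$ and an integer $k$ with $\lambda s\le k+1\le s$. Call $I$ \emph{admissible} if $|I\setminus S|\le k$. For every admissible $I$ there is a \emph{baseline} $\beta^I\ge0$ such that:
\begin{enumerate}
\item[(i)] $\norm{\A_I\vx}\ge\lambda\norm{\vx}$ for all $\vx$. Also $\norm{\A_U}\le3$ and $\norm{\A_U^\top\bxi}\le\rho/\lambda$ whenever $|U|\le2s$.
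\item[(ii)] $\sqrt s\,\beta^I\le\chi h^I+\rho/\lambda$, and the average of $q_l^I$ over any $k+1$ groups outside $S$ is at most $\beta^I$.
\item[(iii)] $\sum_{l\in S\setminus I}a_l^\star(q_l^I-\beta^I)\ge\lambda(h^I)^2-\rho h^I/\lambda$.
\item[(iv)] $\sum_{l\in S\setminus I}(\beta^I-q_l^I)_+^2\le\omega^2s(\beta^I)^2$.
\end{enumerate}
\end{assumption}

By (ii), few false groups exceed the baseline. By (iii), the missing true groups exceed it on average. Condition (iv) limits how far they fall behind it, and always holds with $\omega=1$.

\textbf{Reparameterization.} Following \citet{li}, we set $\w_l=u_l^2\vv_l$ and minimize
\[
\mathcal L(\vu,\vv)=\frac1{2n}\Big\lVert\vy-\sum_{l=1}^Lu_l^2\X_l\vv_l\Big\rVert^2 .
\]
Weight normalization keeps $\norm{\vv_l}=1$, so $a_l:=u_l^2$ equals $\norm{\w_l}$.

\textbf{Gradient dynamics.} With $\vr=\vb-\A\w$ and $\vg=\A^\top\vr$, the gradients are
$\nabla_{\vv_l}\mathcal L=-u_l^2\vg_l$ and $\partial_{u_l}\mathcal L=-2u_l\ip{\vv_l}{\vg_l}$.

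\section{Analysis of the Implicit Bias}

\subsection{First Candidate: A Convex Penalty}

One way to prove recovery is to identify a convex function that the algorithm implicitly minimizes. We first show that this route cannot reach $n=sd$. Call $\Omega:\mathbb R^p\to\mathbb R$ \emph{symmetric} if it is invariant under permutations of the groups and under orthogonal maps within each group.

\begin{theorem}\label{thm:convex}
Let $\X$ be a Gaussian design with $d\ge3$ and $s<L$. Let $\xxi=\mathbf0$, $\eps\in(0,1]$, and let all $a_l^\star$, $l\in S$, be equal. Suppose that
\[
n\le(2-s/L-\eps)\,s(d-2).
\]
With probability at least $1-e^{-\eps^2s(d-2)/64}$, the following holds for all symmetric convex $\Omega$ at once. If $\min\{\Omega(\w):\X\w=\vy\}$ is attained, then it is attained at a point at distance at least $(\eps/10)^2\norm{\ws}$ from $\ws$.
\end{theorem}

For the sum of the group norms this threshold is known \citep{djm}, and \citet{celentano} prove barriers for permutation-invariant convex penalties. We include Theorem~\ref{thm:convex} to make the comparison precise. It also covers the interpolating limit of a mirror flow started at zero with a symmetric, strictly convex potential, because that limit minimizes the potential \citep{gunasekar}.

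\subsection{Cumulative Pursuit and the Baseline}

Weight-normalized descent follows a greedy procedure instead. Let $\gamma$ be the step size on $\vu$, and let $\varphi(x)=\log(1+2\gamma x)/(2\gamma)$, which is close to $x$ for small $\gamma$.

\begin{definition}
The \emph{cumulative pursuit} on $V\subseteq[L]$ starts from scores $z_l(0)=0$, $l\in V$, and evolves in time $x\ge0$ by
\[
z_l'(x)=\varphi\big(q_l^{I(x)}\big),\qquad I(x)=\{l\in V:z_l(x)=1\}.
\]
\end{definition}

The selected set $I(x)$ only grows, so the process is uniquely determined and visits at most $|V|+1$ sets. Lemma~\ref{lem:limit} shows that it is the limit of the algorithm as the initialization vanishes.

For a Gaussian design and a fixed $I$, an unselected false group has $q_l^I\approx\sqrt{d/n}\,\norm{\vr^I}$. A missing true group receives almost the same amount from its $d-1$ directions orthogonal to $\vv_l^\star$. The direction $\vv_l^\star$ then puts it ahead. The next lemma makes this precise.

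\begin{lemma}\label{lem:gauss}
For each $\eps\in(0,1]$ there are $\lambda,C>0$ with the following property. Let $\X$ be a Gaussian design, and let $\xxi$ be independent of $\X$ with $\norm{\xxi}\le2\sigma\sqrt n$. Let $\Lambda\ge\log(eL/s)$ and $n\ge(1+\eps)sd\vee Cs\Lambda$, and let $\rho>0$ satisfy $\rho\ge\sigma\sqrt{s(d+\Lambda)/n}$. With probability at least $1-e^{-s\Lambda}$, Assumption~\ref{ass} holds with
\[
k=\lfloor\eps s/2\rfloor\qquad\text{and}\qquad\chi\omega\le C\sqrt{s\Lambda/n}.
\]
\end{lemma}

\section{Gradient Descent with Weight Normalization}\label{sec:gd}

Algorithm~\ref{alg} is Algorithm 1 of \citet{li}, with the direction step $1/u_l^4$ divided by $20$.

\begin{algorithm}[ht]
\caption{Weight-normalized gradient descent}\label{alg}
\begin{algorithmic}
\State Set $u_l(0)=\alpha>0$ and choose any unit vectors $\vv_l(0)$, $l\in[L]$.
\For{$t=0,1,2,\dots$}
\State $\tilde\vv_l=\vv_l(t)-\frac1{20u_l^4(t)}\nabla_{\vv_l}\mathcal L(\vu(t),\vv(t))$ for all $l$
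\State $\vv_l(t+1)=\tilde\vv_l/\norm{\tilde\vv_l}$ for all $l$ (keep $\vv_l(t)$ if $\tilde\vv_l=\mathbf0$)
\State $\vu(t+1)=\vu(t)-\gamma\nabla_{\vu}\mathcal L(\vu(t),\vv(t+1))$
\EndFor
\end{algorithmic}
\end{algorithm}

Given a target accuracy $\rho$ and a number $K$, we choose $W$, $\gamma$ and $\alpha$ with
\begin{equation}\label{eq:tuning}
W\ge\norm{\ws}+\rho,\qquad 0<\gamma\le\frac1{KW},\qquad \alpha^2\le W\Big(\frac{\gamma\rho}L\Big)^K,
\end{equation}
and we define
\[
T_\star=\frac{\sqrt s}{\gamma\rho}\log\frac W{\alpha^2},\qquad \bar\alpha=W\Big(\frac{\alpha^2}W\Big)^{1/K}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
For each $\eps\in(0,1]$ there is $C$ such that the following holds with $K=e^{C\sqrt J}$. Let $\X$ be a Gaussian design, and let $\xxi$ be independent of $\X$ with $\norm{\xxi}\le2\sigma\sqrt n$. Let $\Lambda\ge\log(eL/s)$ and suppose that
\[
n\ge(1+\eps)sd\ \vee\ Ks\Lambda .
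\]
Take any $\rho>0$ with $\rho\ge\sigma\sqrt{s(d+\Lambda)/n}$, and run Algorithm~\ref{alg} under \eqref{eq:tuning}. With probability at least $1-e^{-s\Lambda}$, there are times $T_{lb}\le T_{ub}\le CT_\star$ with $T_{ub}-T_{lb}=\lceil T_\star/K\rceil$ such that
\[
\norm{\w(t)-\ws}\le C\rho\qquad\text{for all }T_{lb}\le t\le T_{ub}.
\]
Moreover, all but at most $\eps s/2$ of the groups outside $S$ satisfy $\norm{\w_l(t)}\le\bar\alpha$ for all $t\le T_{ub}$.
\end{theorem}

Noise with law $N(\mathbf0,\sigma^2\Id)$ meets the hypothesis with probability at least $1-e^{-n/2}$. The smallest allowed $\Lambda$ and $\rho$ then give
\[
\norm{\w(t)-\ws}^2\le C^2\,\frac{\sigma^2s\,(d+\log(eL/s))}n ,
\]
which is the order of the minimax lower bound \citep{lounici}. The constant $C$ does not depend on $\kappa$. Without noise, $\rho$ may be arbitrarily small.

If $J$ is bounded and $d/\log(eL/s)\to\infty$, then $(1+o(1))sd$ samples suffice. No method can use fewer than $sd$, since $\X_S$ would have a kernel. If also $s/L\to0$, symmetric convex penalties need $(2-o(1))sd$ samples by Theorem~\ref{thm:convex}.

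Theorem~\ref{thm:main} follows from Lemma~\ref{lem:gauss} and a deterministic result, in which the groups may have different sizes.

\begin{theorem}\label{thm:det}
For each $\lambda$ there is $C_\star$ with the following property. Suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{eq:alt}
\chi\le\frac1{C_\star\sqrt J}\qquad\text{or}\qquad\omega\le e^{-C_\star\sqrt J}.
\end{equation}
Let $K\ge C_\star Je^{C_\star\chi\sqrt J}$ and run Algorithm~\ref{alg} under \eqref{eq:tuning}. Then there are $T_{lb}\le T_{ub}\le C_\star T_\star$ with $T_{ub}-T_{lb}=\lceil T_\star/K\rceil$ such that $\norm{\w(t)-\ws}\le C_\star\rho$ for $T_{lb}\le t\le T_{ub}$. At most $k$ groups outside $S$ exceed $\bar\alpha$ in norm at some time $t\le T_{ub}$.
\end{theorem}

\begin{corollary}\label{cor:rip}
There are absolute constants $c,C$ such that the following holds. If
\[
\delta_{3s}:=\max_{|U|\le3s}\Big\lVert\frac1n\X_U^\top\X_U-\Id\Big\rVert\le\frac c{\sqrt J}
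\]
and $\rho>0$ satisfies $\rho\ge\max_{|U|\le2s}\norm{\X_U^\top\xxi/n}$, then the conclusions of Theorem~\ref{thm:det} hold with $K=CJ$, $k=s-1$ and an absolute $C_\star$.
\end{corollary}

The hypotheses of \citet{li} imply $\delta_{3s}\le1/(30\kappa)$. Up to the absolute constant they are therefore a special case of the hypothesis of Corollary~\ref{cor:rip}.

The next theorem removes the exceptional groups of Theorem~\ref{thm:main} when the initialization is small enough.

\begin{theorem}\label{thm:support}
In Theorem~\ref{thm:main}, with $C$ enlarged if necessary, take $\Lambda=\log(eL)$, $\xxi\sim N(\mathbf0,\sigma^2\Id)$ with $\sigma>0$, and $\rho=\sigma\sqrt{s(d+\Lambda)/n}$. Fix nonrandom $W$ and $\gamma$ as in \eqref{eq:tuning}. With probability at least $1-1/L$ there is $\alpha_0>0$, depending on the data, such that the following hold for all $\alpha\le\alpha_0$.
\begin{enumerate}
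\item[(a)] Every $l\notin S$ satisfies $\norm{\w_l(t)}\le\bar\alpha$ for all $t\le T_{ub}$.
\item[(b)] If $\min_Sa_l^\star\ge K^2\sigma\sqrt{(d+\Lambda)/n}$, then for $(T_{lb}+T_{ub})/2\le t\le T_{ub}$,
\[
\norm{\w_l(t)-\ws_l}_\infty\le
\begin{cases}C\sigma\sqrt{\log(ep)/n},&l\in S,\\ \bar\alpha,&l\notin S.\end{cases}
\]
As $\alpha\to0$, these iterates converge to the least squares estimator on the true support.
\end{enumerate}
\end{theorem}

\textbf{Connection to standard sparsity.} For $d=1$ and bounded $\kappa$, Theorem~\ref{thm:support} gives support recovery and the oracle estimator from order $s\log(ep)$ samples. The guarantees of \citet{vaskevicius} and \citet{decleves}, for a different parameterization, need at least order $s^2$.

\section{Discussion}

For long groups, weight-normalized gradient descent on a grouped network needs asymptotically no more samples than there are nonzero coefficients.

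Compared with \citet{li}, this has a computational price. The admissible $\gamma$ is smaller, by a factor of order at most $K\sqrt s$ when $W\asymp\norm{\ws}$. The initialization is a higher power of the problem parameters, and the iteration bound grows like $1/\rho$. As in their theorem, we prove that a stopping window exists but give no data-driven stopping rule. Our constants are not optimized, and $\alpha_0$ in Theorem~\ref{thm:support} is not explicit. We leave open whether the dependence of $K$ on $J$ is necessary, and whether the sharp constant extends beyond Gaussian designs with equal group sizes.

\appendix

\section{Geometry of Symmetric Convex Penalties}

In this appendix and the next we use three standard facts \citep{gordon,ds}. Let $\mathbf Z$ be an $n\times m$ standard Gaussian matrix and let $u>0$. Each one-sided bound below fails with probability at most $e^{-u^2/2}$.
\begin{enumerate}
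\item[(G1)] A $1$-Lipschitz function of $\mathbf Z$ is at most its mean plus $u$.
\item[(G2)] $\norm{\mathbf Z}\le\sqrt n+\sqrt m+u$, and $\sigma_{\min}(\mathbf Z)\ge\sqrt n-\sqrt m-u$.
\item[(G3)] For a compact set $\mathcal T$ of unit vectors, $\min_{\norm{\mathbf z}=1}\max_{\vx\in\mathcal T}\ip{\mathbf z}{\mathbf Z\vx}>\mathrm{wd}(\mathcal T)-\sqrt n-u$. Here $\mathrm{wd}(\mathcal T)=\mathbb E\max_{\vx\in\mathcal T}\ip\vh\vx$ with $\vh\sim N(\mathbf0,\Id_m)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Scale so that $a_l^\star=1$ on $S$. Put $\pi=s/L$ and $t=\eps/10$. The convex hull of the orbit of $\ws$ under the symmetries is
\[
\mathcal K=\Big\{\w:\max_l\norm{\w_l}\le1,\ \sum_l\norm{\w_l}\le s\Big\}.
\]
We first find a solution of $\X\w'=\vy$ in $(1-t^2)\mathcal K$. Let $\mathcal D=(1-t^2)\mathcal K-\ws$ and $\mathcal T=\{\vx/\norm\vx:\vx\in\mathcal D\}$. Given $\vh\sim N(\mathbf0,\Id_p)$, let $\vh_l^\perp$ be the part of $\vh_l$ orthogonal to $\vv_l^\star$, and set
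\[
\w_l=\big(1-(1-\pi)t-2t^2\big)\vv_l^\star+t\frac{\vh_l^\perp}{\norm{\vh_l^\perp}}\quad(l\in S),\qquad
\w_l=\pi t\frac{\vh_l}{\norm{\vh_l}}\quad(l\notin S).
\]
On $S$ we have $\norm{\w_l}\le1-(1-\pi)t-t^2$. The norms off $S$ sum to $s(1-\pi)t$. Hence $\vx=\w-\ws\in\mathcal D$. Its norm is deterministic:
\[
\norm\vx^2=st^2\big[(1-\pi+2t)^2+1+\pi(1-\pi)\big]\le st^2(2-\pi+5t).
\]
A chi variable with $m$ degrees of freedom has mean at least $\sqrt{m-1}$, so $\mathbb E\ip\vh\vx\ge st(2-\pi)\sqrt{d-2}$. Therefore $\mathrm{wd}(\mathcal T)^2\ge s(d-2)(2-\pi-\eps/2)$, and
\[
\mathrm{wd}(\mathcal T)-\sqrt n\ge\eps\sqrt{s(d-2)/32}.
\]
By (G3), with the stated probability no hyperplane separates the compact convex set $\X\mathcal D$ from $\mathbf0$. This gives $\w'$. Since $\norm{\w'}\le(1-t^2)\norm{\ws}$, we have $\norm{\w'-\ws}\ge t^2\norm{\ws}$.

Now let $\hat\w$ be a minimizer with $\norm{\hat\w-\ws}<t^2\norm{\ws}$. Its average over the symmetries that fix $\ws$ is its projection $c\ws$ onto the line through $\ws$, and $c\ge1-t^2$. Since $\w'\in c\mathcal K$, convexity and symmetry give $\Omega(\w')\le\Omega(c\ws)\le\Omega(\hat\w)$. So $\w'$ is also a minimizer.
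\end{proof}

\section{Proof for Gaussian Designs}\label{app:gauss}

We start with a deterministic observation. Suppose that the singular values of $\A_{S\cup I}$ lie in $[\lambda_0,3]$ and that $\norm{\A_{S\cup I}^\top\bxi}\le\rho_0$. Then $(\Id-\Pj_I)\A\ws=\A\vx$ for a vector $\vx$ that is supported on $S\cup I$ and agrees with $\ws$ on $S\setminus I$. Thus $\lambda_0h^I\le\lambda_0\norm\vx\le\norm{\A\vx}\le3h^I$, and
\begin{equation}\label{eq:signal}
\sum_{l\in S\setminus I}a_l^\star\ip{\A_l\vv_l^\star}{\vr^I}=\norm{\A\vx}^2+\ip{\A\vx}{\bxi}\ge\lambda_0^2(h^I)^2-3\rho_0h^I/\lambda_0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Condition on $\xxi$. Constants $C$ depend only on $\eps$. Put
\[
\tau=5\sqrt{\frac{s\Lambda}n},\qquad\tau'=2\tau\sqrt{\frac s{k+1}},\qquad\varrho=\sqrt{\frac{sd}n}+\tau',\qquad\beta^I=\frac{\varrho\norm{\vr^I}}{\sqrt s}.
\]
Since $\eps s/2\le k+1\le s$, we have $2\tau\le\tau'\le C\tau$. The sample size makes $\tau'$ as small as we wish in terms of $\eps$, and in particular $\varrho\le2$.

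There are at most $e^{2s\Lambda}$ sets of at most $2s$ groups. We use five families of events, each indexed by one or two such sets. Each event fails with probability at most $e^{-n\tau^2/2}$. The total failure probability is at most $5e^{4s\Lambda-12.5s\Lambda}\le e^{-s\Lambda}$.

\emph{Condition (i).} We have $(s+k)d\le(1-\eps/4)n$. By (G2), $\sigma_{\min}(\A_I)\ge\eps/8-\tau\ge\lambda_0:=\eps/16$ for admissible $I$, and $\norm{\A_U}\le1+\sqrt2+\tau\le3$. By (G1),
$\norm{\A_U^\top\bxi}\le2\sigma(\sqrt{2sd/n}+\tau)\le3\sigma\varrho$.
It also follows that $\norm{\vr^I}\le3h^I+2\sigma$.

\emph{Conditions (ii) and (iv).} Let $Z_1,\dots,Z_j$, $j\le s$, be independent chi variables with $d$ or $d-1$ degrees of freedom. We have $\mathbb E(Z_i-\sqrt d)^2\le\mathbb E(Z_i^2-d)^2/d\le3$. So (G1) gives
\begin{equation}\label{eq:chi}
\norm{(Z_i-\sqrt d)_{i\le j}}\le\sqrt{3s}+\tau\sqrt n\le2\tau\sqrt n .
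\end{equation}
Fix $I$. The residual $\vr^I$ depends only on $\A_I$ and on the vectors $\A_l\vv_l^\star$, $l\in S\setminus I$. Condition on these. For $l\notin S\cup I$, the $q_l^I$ are independent chi variables with $d$ degrees of freedom, multiplied by $\norm{\vr^I}/\sqrt n$. By \eqref{eq:chi}, the average over $k+1$ false groups is at most $\norm{\vr^I}(\sqrt{d/n}+2\tau/\sqrt{k+1})=\beta^I$. Also $\sqrt s\beta^I\le\chi h^I+2\sigma\varrho$ with $\chi=3\varrho$.

For $l\in S\setminus I$, let $o_l=\norm{(\Id-\vv_l^\star\vv_l^{\star\top})\A_l^\top\vr^I}$. These have the same form, with $d-1$ degrees of freedom. By \eqref{eq:chi},
\begin{equation}\label{eq:orth}
\norm{(o_l-\beta^I)_{l\in S\setminus I}}\le(2\tau+\tau')\norm{\vr^I}\le2\tau'\norm{\vr^I}.
\end{equation}
Since $q_l^I\ge o_l$, (iv) holds with $\omega=\min(1,2\tau'/\varrho)$. Hence $\chi\omega\le6\tau'$.

\emph{Condition (iii).} We have $(q_l^I)^2=\ip{\A_l\vv_l^\star}{\vr^I}^2+o_l^2$. For $\vartheta\in[0,1]$, Cauchy--Schwarz gives $q_l^I\ge\vartheta\ip{\A_l\vv_l^\star}{\vr^I}+(1-\vartheta^2)o_l$. So
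\[
q_l^I-\beta^I\ge\vartheta\ip{\A_l\vv_l^\star}{\vr^I}-\vartheta^2\beta^I-|o_l-\beta^I| .
\]
Take $\vartheta=\lambda_0^2/12$ and write $h=h^I$. By \eqref{eq:signal} and \eqref{eq:orth},
\begin{align*}
\sum_{l\in S\setminus I}a_l^\star(q_l^I-\beta^I)
&\ge\vartheta\lambda_0^2h^2-C\sigma\varrho h-(\vartheta^2\varrho+2\tau')h(3h+2\sigma)\\
&\ge(\lambda_0^4/24-6\tau')h^2-C\sigma\varrho h .
\end{align*}
Finally $6\tau'\le\lambda_0^4/48$ and $\sigma\varrho\le C\rho$. All four conditions therefore hold for a small enough $\lambda=\lambda(\eps)$.
\end{proof}

\section{Analysis of Gradient Descent}

This appendix works under the hypotheses of Theorem~\ref{thm:det}. The generic constants $c,C>0$ depend only on $\lambda$. Three more constants depending only on $\lambda$ are fixed in Lemma~\ref{lem:race}: first $C_2\ge1$, then a large $C_1$ and a small $c_1$. The generic constants do not depend on these three. Set
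\[
R=\log\frac W{\alpha^2},\quad\nu=\tfrac14e^{-C_2\chi\sqrt J},\quad\zeta=(c_1\nu)^2,\quad\theta=We^{-\zeta R},\quad\iota=6L\theta,\quad T_{\max}=KT_\star .
\]
The constant $C_\star$ is chosen last, so we may assume that $K\zeta^3/J$ exceeds any given constant depending on $\lambda$. In particular $\alpha^2\le\theta\le\bar\alpha$.

By \eqref{eq:tuning}, $1/(\gamma\rho)\ge KW/\rho\ge K$ and $R\ge K\log(L/(\gamma\rho))\ge K$. Using $Re^{-\zeta R}\le1/\zeta$,
\[
\frac{\iota^2T_{\max}}{\rho^2}\le\frac{36}K\Big(\frac L{\gamma\rho}\Big)^3Re^{-2\zeta R}\le\frac{36}{K\zeta}\Big(\frac L{\gamma\rho}\Big)^{3-\zeta K}.
\]
Hence $21\iota^2(T_{\max}+1)\le\rho^2$.

Let $N_t$ be the set of $l\notin S$ with $a_l(t')>\theta$ for some $t'\le t$. Call $t$ \emph{regular} if $t\le T_{\max}$ and $|N_t|\le k$. Time $0$ is regular, and so is every time before a regular time.

For one step of the algorithm write $a_l=a_l(t)$, $\vv_l^+=\vv_l(t+1)$, $\tilde\w_l=a_l\vv_l^+$, and
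\[
\Dl=\tilde\w-\w(t),\qquad\tilde\vg=\A^\top(\vb-\A\tilde\w),\qquad\mu_l=\ip{\vv_l^+}{\tilde\vg_l}.
\]
Then $\w_l+\vg_l/20$ is a nonnegative multiple of $\vv_l^+$, and $u_l(t+1)=u_l(t)(1+2\gamma\mu_l)$. We add a subscript $t$ when the step needs to be named.

\subsection{Monotonicity of the loss}

\begin{lemma}\label{lem:descent}
For a suitable $C_0=C_0(\lambda)$, define $H_t^2=\norm{\vr_t}^2-\norm{\bxi}^2+C_0\rho^2-21\iota^2t$. If $t$ is regular, then
\begin{equation}\label{eq:descent}
H_t^2-H_{t+1}^2\ge10\norm{\Dl}^2+5\gamma\sum_la_l\mu_l^2+\iota^2 .
\end{equation}
Moreover $a_l,|\mu_l|\le CW$ and $0<a_l(t+1)\le2a_l(t)$ for all $l$. For $t'\in\{t,t+1\}$,
\begin{equation}\label{eq:equiv}
\rho\le H_{t'}\le CW,\qquad cH_{t'}\le\norm{\w(t')-\ws}+\rho\le CH_{t'} .
\end{equation}
\end{lemma}

\begin{proof}
If $\norm{\vx_l}\le2\theta$ for all $l\notin S\cup N_t$, then Assumption~\ref{ass}(i) gives
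\begin{equation}\label{eq:iso}
\lambda\norm\vx-2\iota\le\norm{\A\vx}\le3\norm\vx+\iota,\qquad|\ip{\A\vx}\bxi|\le(\norm\vx+\iota)\rho/\lambda .
\end{equation}
In particular $\norm{\A\vx}^2\le10\norm\vx^2+10\iota^2$. For $\vx=\ws-\w$ of this form, $\norm\vr^2-\norm\bxi^2=\norm{\A\vx}^2+2\ip{\A\vx}\bxi$ lies between $c\norm\vx^2-C\rho^2$ and $C\norm\vx^2+C\rho^2$. For large $C_0$ this proves $H_{t'}\ge\rho$ and the second part of \eqref{eq:equiv}, provided the groups of $\w(t')$ outside $S\cup N_t$ have norm at most $2\theta$. In particular $H_0\le CW$.

Suppose inductively that $H_t\le H_0$. Then $\norm{\tilde\w}=\norm{\w(t)}\le CW$, and \eqref{eq:iso} gives $\norm{\tilde\vg_l}\le CW$. Thus $\gamma a_l$ and $\gamma|\mu_l|$ are at most $C/K\le1/250$, and $0<a_l(t+1)\le2a_l(t)$.

The vector $\tilde\w_l$ maximizes $\ip{\w_l+\vg_l/20}\cdot$ on the sphere of radius $a_l$. Hence
\[
\ip{\vg_l}{\Dl_l}\ge-20\ip{\w_l}{\Dl_l}=10\norm{\Dl_l}^2 .
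\]
So the direction step changes $\norm\vr^2$ by $-2\ip\vg\Dl+\norm{\A\Dl}^2\le-10\norm\Dl^2+10\iota^2$.

The magnitude step moves group $l$ by $\Dl_l'=4\gamma a_l\mu_l(1+\gamma\mu_l)\vv_l^+$. We have $\ip{\tilde\vg}{\Dl'}\ge3\gamma\sum a_l\mu_l^2$ and $10\norm{\Dl'}^2\le\gamma\sum a_l\mu_l^2$. So this step changes $\norm\vr^2$ by at most $-5\gamma\sum a_l\mu_l^2+10\iota^2$. Adding the two changes gives \eqref{eq:descent} and closes the induction.
\end{proof}

\subsection{Analysis of perturbations}

At regular times the update reads
\begin{equation}\label{eq:log}
\log a_l(t+1)-\log a_l(t)=4\gamma\varphi(\mu_{l,t}).
\end{equation}
On $|x|\le CW$ the function $\varphi$ is $2$-Lipschitz, and $(1-\zeta)x\le\varphi(x)\le x$ when $x\ge0$. Define the \emph{active set}
\[
I_t=\{l:a_l(t)>\max(|\mu_{l,t}|,\theta)\}\subseteq S\cup N_t .
\]
It is admissible. Write $q_{l,t}$, $h_t$ and $\beta_t$ for the quantities attached to $I_t$, and put $\epsilon_{l,t}=\varphi(\mu_{l,t})-\varphi(q_{l,t})$.

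\begin{lemma}\label{lem:track}
For a suitable $C_E=C_E(\lambda)$, let $E_t=C_E\big((H_t^2-H_{t+1}^2)/\gamma\big)^{1/3}$. If $t$ is regular and $|U|\le2s$, then
\begin{gather}
\norm{\vr_t-\vr^{I_t}}+\norm{\w_{I_t^c}(t)}+\norm{(\epsilon_{l,t})_{l\in U}}\le s^{1/6}E_t,\qquad
\norm{(\varphi(\mu_{l,t})_-)_{l\in S}}_3\le E_t,\label{eq:track}\\
h_t+\norm{(q_{l,t})_{l\in U}}\le CH_t,\qquad H_t\le C(h_t+\rho+s^{1/6}E_t).\label{eq:hH}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $t$. Let $E=E_t/C_E$ and
\[
e_l=\min(a_l,|\mu_l|),\qquad f_l=\norm{\tilde\vg_l-\vg_l}+20\norm{\Dl_l}.
\]
Since $e_l^3\le a_l\mu_l^2$, \eqref{eq:descent} gives $\norm e_3\le E$, and so $\norm{e_U}\le(2s)^{1/6}E$. Since $\gamma\norm\Dl\le1$ and $\gamma\iota\le1$, it also gives $\norm\Dl\le E$ and $\iota\le E$. By \eqref{eq:iso}, $\norm{f_U}\le C(\norm\Dl+\iota)\le CE$.

The direction update and $\w_l=a_l\vv_l^+-\Dl_l$ show that
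\[
\vg_l=\pi_l\vv_l^++20\Dl_l\qquad\text{for some }\pi_l\ge-20a_l .
\]
Hence $|\mu_l-\pi_l|\le f_l$ and $\big|\norm{\vg_l}-|\pi_l|\big|\le f_l$. It follows that
\begin{equation}\label{eq:mu}
\norm{\vg_l}\le|\mu_l|+2f_l,\qquad(\mu_l)_-\le20e_l+f_l,\qquad\big|\mu_l-\norm{\vg_l}\big|\le40e_l+4f_l .
\end{equation}
The middle inequality gives the $\ell_3$ bound in \eqref{eq:track}.

For $l\in I_t$ we have $|\mu_l|=e_l$, so $\norm{\vg_{I_t}}\le Cs^{1/6}E$. For $l\notin I_t$ we have $a_l\le e_l+\theta$, and $a_l\le\theta$ outside $S\cup N_t$. So $\norm{\w_{I_t^c}}\le Cs^{1/6}E$. For every admissible $I$,
\begin{equation}\label{eq:resid}
\vr-\vr^I=\Pj_I\vr-(\Id-\Pj_I)\A\w_{I^c},\qquad\norm{\Pj_I\vr}\le\norm{\vg_I}/\lambda .
\end{equation}
With \eqref{eq:iso}, this gives $\norm{\vr-\vr^{I_t}}\le Cs^{1/6}E$. With \eqref{eq:mu}, it gives $\norm{(\mu_l-q_l)_{l\in U}}\le Cs^{1/6}E$.

Next, $\norm\Dl\le H_t$ by \eqref{eq:descent}. Thus $\norm{\tilde\w-\ws}\le CH_t$ and $\norm{\mu_S}\le\norm{\tilde\vg_S}\le CH_t$. Therefore
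\[
h_t\le\norm{\w-\ws}+\norm{\mu_S}+\iota\le CH_t .
\]
Also $\norm{\vr^{I_t}-\bxi}\le3h_t+\norm{\Pj_{I_t}\bxi}\le3h_t+C\rho$. This yields $\norm{q_U}\le CH_t$ and
\[
\norm{\A(\ws-\w)}=\norm{\vr-\bxi}\le C(h_t+\rho+s^{1/6}E).
\]
Now \eqref{eq:hH} follows from \eqref{eq:equiv} and \eqref{eq:iso}. The bound on $\epsilon_{l,t}$ follows because $\varphi$ is $2$-Lipschitz.
\end{proof}

\subsection{Error analysis outside the support}

Define
\[
G_t=R-4\gamma\sum_{t'<t}\beta_{t'},\qquad Q_t=4\gamma\sum_{t'<t}H_{t'},\qquad Q_\star=C_2\sqrt{sJ}\,R .
\]
The \emph{gap} $G_t$ is the logarithmic distance to $W$ that remains for a group growing at the baseline rate. In a regular step, $G$ and $Q$ change by at most $C\gamma W\le1$.

\begin{lemma}\label{lem:outside}
Let $t$ be regular and $Q_{t+1}\le2Q_\star$. Then
\begin{equation}\label{eq:total}
4\gamma\sum_{t'\le t}E_{t'}\le CQ_\star^{2/3}\Big(\log\frac1{\gamma\rho}\Big)^{1/3}\le\zeta s^{1/3}R .
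\end{equation}
If also $G_{t+1}\ge\nu R$, then $t+1$ is regular.
\end{lemma}

\begin{proof}
By H\"older's inequality and $1-x\le\log(1/x)$,
\[
\sum_{t'\le t}\gamma E_{t'}\le C\Big(\sum_{t'\le t}\gamma H_{t'}\Big)^{2/3}\Big(\sum_{t'\le t}\frac{H_{t'}^2-H_{t'+1}^2}{H_{t'}^2}\Big)^{1/3}\le CQ_\star^{2/3}\Big(\log\frac{H_0}\rho\Big)^{1/3}.
\]
We have $\log(H_0/\rho)\le\log(1/(\gamma\rho))\le R/K$, and $K\zeta^3/J$ is large. This proves \eqref{eq:total}.

Since $4\gamma\rho(t+1)\le Q_{t+1}$, we have $t+1\le T_{\max}$. Suppose that $N_{t+1}$ contains $k+1$ groups. By \eqref{eq:log}, each of them satisfies
\[
(1-\zeta)R=\log\frac\theta{\alpha^2}<4\gamma\sum_{t'\le t}\big(q_{l,t'}+|\epsilon_{l,t'}|\big).
\]
Average over these groups, using Assumption~\ref{ass}(ii), \eqref{eq:track} and \eqref{eq:total}:
\[
(1-\zeta)R<R-G_{t+1}+\zeta R\sqrt{s/(k+1)}\le(1-\nu+\zeta\lambda^{-1/2})R .
\]
This is impossible when $c_1$ is small.
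\end{proof}

\subsection{Progress on the support}

The next lemma is the core of the proof. It shows that the error reaches the target before the gap closes.

\begin{lemma}\label{lem:race}
There is a regular time $T\le CT_\star$ with $H_T\le C_1\rho$, $G_T\ge2\nu R$ and $Q_T\le Q_\star$.
\end{lemma}

\begin{proof}
Let $T$ be the first time at which $H_T\le C_1\rho$, or $G_T<2\nu R$, or $Q_T>Q_\star$. We have $\nu R\ge1$, and $Q$ grows by at least $4\gamma\rho$ per regular step. By Lemma~\ref{lem:outside} and induction, $T$ is finite and regular, $G_T\ge\nu R$ and $Q_T\le2Q_\star$. We must rule out the last two stopping conditions and bound $T$. Both are clear if $T=0$.

For $l\in S$ define the remaining distance and the potential
\[
D_l(t)=\Big(\log\frac{a_l^\star}{2a_l(t)}\Big)_+,\qquad\Psi_t=\frac1{G_t}\sum_{l\in S}a_l^\star D_l(t).
\]
Let $B_t=\{l\in S:D_l(t)>0\}$. Then $\norm{\ws_{B_t}}\le2\norm{\w(t)-\ws}\le CH_t$.

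\emph{Step 1: true groups keep up with the baseline.} For $l\in S$ put
\[
m_l'=4\gamma\sum_{t<T}\varphi(\mu_{l,t})_-,\qquad
m_l''=4\gamma\sum_{t<T}\Big(|\epsilon_{l,t}|+\mathbf1\{l\notin I_t\}(\beta_t-q_{l,t})_+\Big).
\]
By \eqref{eq:track}, \eqref{eq:total} and Assumption~\ref{ass}(iv),
\[
\norm{m'}_3\le\zeta s^{1/3}R,\qquad\norm{m''}\le(\zeta+\omega)\sqrt sR .
\]
Fix $t<T$. If $l$ was active at some time up to $t$, then $a_l$ exceeded $\theta$ at that time, so $D_l(t+1)\le\zeta R+m_l'$. Otherwise, summing the inequality $\varphi(\mu_l)\ge(1-\zeta)\beta-(\beta-q_l)_+-|\epsilon_l|$ over time gives $D_l(t+1)\le G_{t+1}+\zeta R+m_l''$. In every case $D_l(t+1)\le R+m_l'$. Together these give
\begin{equation}\label{eq:D}
\frac{D_l(t+1)}{G_{t+1}}\le\mathbf1\{l\notin I_t\}+M_l,\qquad M_l:=\frac{\zeta R+m_l'+\min(m_l'',R)}{\nu R}.
\end{equation}
Since $\norm{\min(m'',R)}_3^3\le R\norm{m''}^2$, we get
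\[
\norm M_3\le\varsigma s^{1/3},\qquad\norm M\le\varsigma\sqrt s,\qquad\text{where }\varsigma=3c_1+\omega^{2/3}/\nu .
\]
For large $C_\star$, the first alternative in \eqref{eq:alt} gives $\nu\ge1/8$ and $\chi\le c_1$. The second gives $\omega^{2/3}/\nu\le c_1$, because $\chi\le6$. In both cases
\begin{equation}\label{eq:varsigma}
\varsigma\le9,\qquad\varsigma\chi\le24c_1 .
\end{equation}

\emph{Step 2: the drift of the potential.} Fix $t<T$ and let $B=B_{t+1}$. The difference $D_l(t)-D_l(t+1)$ is at least $4\gamma\varphi(\mu_{l,t})$ for $l\in B$, and is nonnegative for $l\notin B$. Also
\[
G_t(\Psi_t-\Psi_{t+1})=\sum_{l\in S}a_l^\star\big(D_l(t)-D_l(t+1)\big)-4\gamma\beta_t\Psi_{t+1}.
\]
Use \eqref{eq:D}, then Lemma~\ref{lem:track} and $\norm{\ws_B}\le CH_t$:
\begin{align*}
\frac{G_t}{4\gamma}(\Psi_t-\Psi_{t+1})
&\ge\sum_{l\in B}a_l^\star\big(\varphi(\mu_{l,t})-\beta_t\mathbf1\{l\notin I_t\}-\beta_tM_l\big)\\
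&\ge\sum_{l\in B\setminus I_t}a_l^\star(q_{l,t}-\beta_t)-CH_t\big(s^{1/6}E_t+\zeta H_t+\varsigma\sqrt s\beta_t\big).
\end{align*}
By Assumption~\ref{ass}(ii) and \eqref{eq:varsigma}, $\varsigma\sqrt s\beta_t\le C(c_1H_t+\rho)$.

A group $l\in S\setminus(I_t\cup B)$ has $a_l^\star\le2a_l(t+1)\le4a_l(t)$. By Lemma~\ref{lem:track}, the sum of $a_l^\star q_{l,t}$ over such groups is at most $CH_ts^{1/6}E_t$. So Assumption~\ref{ass}(iii) and \eqref{eq:hH} give
\[
\sum_{l\in B\setminus I_t}a_l^\star(q_{l,t}-\beta_t)\ge\lambda h_t^2-CH_t(\rho+s^{1/6}E_t)\ge cH_t^2-CH_t(\rho+s^{1/6}E_t).
\]
For $t<T$ we have $\rho<H_t/C_1$. For all sufficiently small $c_1$ and large $C_1$, it follows that
\begin{equation}\label{eq:drift}
\frac{4\gamma H_t^2}{G_t}\le C(\Psi_t-\Psi_{t+1})+CH_t\,\frac{4\gamma s^{1/6}E_t}{G_t}.
\end{equation}

\emph{Step 3: summation over scales.} Let
\[
\psi(x)=\max\Big\{\sum_{l\in B}a_l^\star(1+M_l):B\subseteq S,\ \norm{\ws_B}\le x\Big\}.
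\]
By \eqref{eq:D} and $D_l(0)\le G_0$, we have $0\le\Psi_t\le\psi(CH_t)$ for $t\le T$. Because $H_t$ decreases, the sum of $\Psi_t-\Psi_{t+1}$ over $\{t<T:H_t\le x\}$ telescopes and is at most $\psi(Cx)$. Writing $H_t^{-j}=\int_{H_t}^\infty jx^{-j-1}dx$, we obtain
\begin{equation}\label{eq:abel}
\sum_{t<T}\frac{\Psi_t-\Psi_{t+1}}{H_t^j}\le j\int_{C_1\rho}^\infty\frac{\psi(Cx)}{x^{j+1}}\,dx,\qquad j=1,2 .
\end{equation}
Cauchy--Schwarz gives $\psi(x)\le10\sqrt s\,x$. So for $j=2$ the right side is at most $C\sqrt s/(C_1\rho)$.

For $j=1$, let $S_i=\{l:2^i\le a_l^\star<2^{i+1}\}$ and $s_i=|S_i|$. Exactly $J$ of these sets are nonempty. If $\norm{\ws_B}\le x$, then $|B\cap S_i|\le\min(s_i,4^{-i}x^2)$. By H\"older's inequality,
\[
\psi(x)\le\sum_i2^{i+1}\norm{(1+M)_{S_i}}_3\min(s_i,4^{-i}x^2)^{2/3}.
\]
Integrate, and apply H\"older's inequality with exponents $3$, $6$ and $2$:
\[
\int_0^\infty\frac{\psi(x)}{x^2}\,dx\le8\sum_i\norm{(1+M)_{S_i}}_3\,s_i^{1/6}\le8\norm{1+M}_3\,s^{1/6}\sqrt J\le80\sqrt{sJ}.
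\]

By \eqref{eq:total}, $\sum_{t<T}4\gamma s^{1/6}E_t/G_t\le\zeta\sqrt s/\nu\le\sqrt s$. Divide \eqref{eq:drift} by $H_t^j$, sum over $t$, and use \eqref{eq:abel}:
\[
\sum_{t<T}\frac{4\gamma H_t}{G_t}\le C\sqrt{sJ},\qquad\sum_{t<T}\frac{4\gamma}{G_t}\le\frac{C\sqrt s}{C_1\rho}.
\]
Since $G_t\le R$, these give $Q_T\le C\sqrt{sJ}R$ and $T\le CT_\star$. Since $G_{t+1}\ge G_t/2$ and $\sqrt s\beta_t\le C(\chi H_t+\rho)$, they also give
\[
\log\frac R{G_T}\le2\sum_{t<T}\frac{4\gamma\beta_t}{G_t}\le C\Big(\chi\sqrt J+\frac1{C_1}\Big).
\]
The constants in these three bounds are generic. Fix $C_2$ larger than all of them, and take $C_1\ge2C_2$. Then $Q_T\le Q_\star$ and $G_T\ge4e^{-1/2}\nu R>2\nu R$. Hence $H_T\le C_1\rho$.
\end{proof}

\section{Proofs for the Theorems in Section~\ref{sec:gd}}

\subsection{Proofs of Theorem~\ref{thm:det}, Theorem~\ref{thm:main} and Corollary~\ref{cor:rip}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
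Let $T_{lb}$ be the time from Lemma~\ref{lem:race}, and let $T_{ub}=T_{lb}+\lceil T_\star/K\rceil$. At regular times $t\ge T_{lb}$ we have $H_t\le C_1\rho$ and $\beta_t\le CC_1\rho/\sqrt s$. Over at most $\lceil T_\star/K\rceil$ such steps, $Q$ grows by at most $8C_1\sqrt sR/K\le Q_\star$, and $G$ falls by at most $CC_1R/K\le\nu R$. By Lemma~\ref{lem:outside} and induction, $T_{ub}$ is regular, with
\begin{equation}\label{eq:end}
G_{T_{ub}}\ge\nu R,\qquad Q_{T_{ub}}\le2Q_\star .
\end{equation}
The error bound follows from \eqref{eq:equiv}. The claim outside the support follows from regularity and $\theta\le\bar\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:gauss} gives Assumption~\ref{ass} with $\lambda=\lambda(\eps)$ and $\chi\omega\le C'/\sqrt K$, where $C'=C'(\eps)$. Choose $C\ge C_\star$ in $K=e^{C\sqrt J}$ so large that, for all $J\ge1$,
\[
K\ge C'\vee C_\star Je^{6C_\star\sqrt J},\qquad\frac{C'}{\sqrt K}\le\frac{e^{-C_\star\sqrt J}}{C_\star\sqrt J}.
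\]
Then one of the alternatives in \eqref{eq:alt} holds, and Theorem~\ref{thm:det} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Write $\delta=\delta_{3s}$ and assume $\delta\le1/48$. Take $k=s-1$ and an admissible $I$. Let $\vx$ be as in \eqref{eq:signal}, with $\lambda_0=1/2$ and $\rho_0=\rho$. Then $\norm\vx\le6h^I$ and $\vr^I=\A\vx+\bxi-\Pj_I\bxi$. For a set $U$ of $s$ groups outside $S$ we have $\norm{\A_{U\setminus I}^\top\A_{S\cup I}}\le\delta$, so $\norm{q_U^I}\le6\delta h^I+7\rho$. Put $\beta^I=(6\delta h^I+7\rho)/\sqrt s$. By \eqref{eq:signal},
\[
\sum_{l\in S\setminus I}a_l^\star(q_l^I-\beta^I)\ge(1/4-6\delta)(h^I)^2-13\rho h^I .
\]
Thus Assumption~\ref{ass} holds with $\lambda=1/13$, $\chi=6\delta$ and $\omega=1$. For small $c$ the first alternative in \eqref{eq:alt} holds, and $K=eC_\star J$ is allowed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}

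Fix the data and all parameters except the initialization. Let $t(x)=\min(\lfloor xR/(4\gamma)\rfloor,T_{ub})$ and
\[
z_l^\alpha(x)=\frac1R\log\frac{a_l(t(x))}{\alpha^2}.
\]

\begin{lemma}\label{lem:limit}
Under the hypotheses of Theorem~\ref{thm:det}, every sequence $\alpha\to0$ has a subsequence along which the following hold. The times $4\gamma T_{lb}/R$ and $4\gamma T_{ub}/R$ converge to some $x_0$ and to $x_1=x_0+4\sqrt s/(K\rho)$. The functions $z_l^\alpha$ converge uniformly on $[0,x_1]$ to the scores of the cumulative pursuit on $[L]$. Both $\vr_{t(x)}$ and $\vr^{I_{t(x)}}$ converge to $\vr^{I(x)}$ in $L^1(0,x_1)$.
\end{lemma}

\begin{proof}
The rescaled times are bounded, so we may assume that they converge. By \eqref{eq:total} and \eqref{eq:end}, $\gamma\sum_{t<T_{ub}}E_t=O(R^{2/3})$. Hence $E_{t(x)}\to0$ in $L^1$. By \eqref{eq:log} and \eqref{eq:track},
\[
z_l^\alpha(x)=\int_0^x\varphi(q_{l,t(x')})\,dx'+o(1)
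\]
uniformly, and the integrand is bounded and nonnegative. Along a subsequence, $z_l^\alpha$ therefore converges uniformly to a nondecreasing Lipschitz function $z_l$. We have $z_l\le1$ because $a_l\le CW$.

Put $I(x)=\{l:z_l(x)=1\}$. This set increases with $x$. It is admissible, because its groups exceed $\theta$ for small $\alpha$. Consider an open interval on which $I(x)=I$. For $l\notin I$, $a_l=We^{-R(1-z_l^\alpha)}$ tends to $0$ pointwise and boundedly. For $l\in I$, $z_l$ is constant, so $q_{l,t(x)}\to0$ in $L^1$. By \eqref{eq:track}, $\vg_l\to\mathbf0$ in $L^1$ as well.

Now \eqref{eq:resid} gives $\vr_{t(x)}\to\vr^I$ in $L^1$, and \eqref{eq:track} gives the same limit for $\vr^{I_{t(x)}}$. Hence $z_l'=\varphi(q_l^I)$ on this interval, for every $l$. These equations define the cumulative pursuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
We use $\tau$ and $\beta^I$ from Appendix~\ref{app:gauss}. Generic constants depend on $\eps$ but not on $K$. The event of Lemma~\ref{lem:gauss} fails with probability at most $1/(eL)$. The event $\norm\xxi\le2\sigma\sqrt n$ and the other events below fail with total probability at most $1/(2L)$. None of them depends on $\alpha$. It therefore suffices to prove the claims along the subsequences of Lemma~\ref{lem:limit}. Note that the pursuit on $[L]$ agrees with the pursuit on $V$ until it first selects a group outside $V$.

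\emph{(a)} The pursuit on $S$ visits at most $s+1$ sets, and it is independent of $\A_l$ for $l\notin S$. By (G1), except with probability $L(s+1)e^{-50\Lambda}$, every visited $I$ and every $l\notin S$ satisfy
\[
q_l^I\le\norm{\vr^I}(\sqrt d+10\sqrt\Lambda)/\sqrt n\le\beta^I .
\]
Suppose that no false group has been selected before time $x\le x_1$. Since $\beta^I$ is a fixed multiple of $\norm{\vr^I}$, Lemma~\ref{lem:limit} and \eqref{eq:end} give, for $l\notin S$,
\[
z_l(x)\le\int_0^x\beta^{I(x')}dx'=\lim\big(1-G_{t(x)}/R\big)\le1-\nu .
\]
So no false group is selected on $[0,x_1]$, and $z_l\le1-\nu<1-\zeta$ there. The $o(R)$ steps between $t(x_1)$ and $T_{ub}$ change $\log a_l$ by $o(R)$. Thus $a_l(t)\le\theta$ for all $t\le T_{ub}$ once $\alpha$ is small.

\emph{(b)} Fix $l\in S$. Put $a=a_l^\star$, $\varkappa^2=a^2+\sigma^2$ and $\vf=a\A_l\vv_l^\star+\bxi\sim N(\mathbf0,\varkappa^2\Id/n)$. Then
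\[
\A_l\vv_l^\star=(a/\varkappa^2)\vf+\vf',
\]
where $\vf'$ is a centered Gaussian vector with covariance at most $\Id/n$, independent of $(\vf,\A_{S\setminus\{l\}})$. This pair determines $\vb$ and the pursuit on $S\setminus\{l\}$. Except with probability $2s^2e^{-12.5\Lambda}$, for every $l\in S$ and every $I$ visited by that pursuit,
\[
|\ip{\vf'}{\vr^I}|\le5\sqrt{\Lambda/n}\,\norm{\vr^I}.
\]

For a fixed $I\subseteq S\setminus\{l\}$ write $\vr^I=(\Id-\Pj_I)\vf+\mathbf m$. The pair $(\Pj_I,\mathbf m)$ is independent of $\vf$, and $\norm{\mathbf m}\le3h^I$. The rank of $\Id-\Pj_I$ is at least $\eps n/2$. By (G1), except with probability $2s2^se^{-n\tau^2/2}$, all such pairs $(l,I)$ satisfy
\[
\ip\vf{\vr^I}=\norm{(\Id-\Pj_I)\vf}^2+\ip\vf{\mathbf m}\ge\eps\varkappa^2/4-3\tau\varkappa h^I .
\]

For $x\in(x_0,x_1)$ the groups outside $I(x)$ vanish in the limit, while the error is at most $C_\star\rho$. Hence $h^{I(x)}\le C\rho\le C\sigma$ and $\norm{\vr^{I(x)}}\le C\sigma$. Suppose that $l\notin I(x)$. By (a), the pursuit on $S\setminus\{l\}$ visits $I(x)$. We have $\tau\le5/\sqrt K$ and $a\ge K^2\rho/\sqrt s$, so for large $K$,
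\[
q_l^{I(x)}\ge\ip{\A_l\vv_l^\star}{\vr^{I(x)}}\ge\frac{\eps a}8-\frac{C\rho}{\sqrt s}>\frac{2K\rho}{\sqrt s}.
\]
Thus $z_l'(x)>K\rho/\sqrt s=4/(x_1-x_0)$ for as long as $l$ is unselected. So $I(x)=S$ after the first quarter of $[x_0,x_1]$.

By Lemma~\ref{lem:limit}, we can pick times $t_\alpha$ in the second quarter of the window with $\vr_{t_\alpha}\to\vr^S$. By \eqref{eq:descent}, every later $t\le T_{ub}$ satisfies
\[
\norm{\vr_t}^2\le\norm{\vr_{t_\alpha}}^2+21\iota^2T_{ub}=\norm{\vr^S}^2+o(1).
\]
The groups outside $S$ tend to zero, and $\A_S$ has full column rank. Hence $\w(t)$ converges to the least squares estimator $\hat\w$ on $S$, uniformly over the second half of the window.

Finally, given $\A$, the error $\hat\w_S-\ws_S$ is a centered Gaussian vector with covariance $\sigma^2(\A_S^\top\A_S)^{-1}/n$. Except with probability $2p(ep)^{-4.5}$, each entry is at most $3\sqrt{\log(ep)}$ times its standard deviation in absolute value. These standard deviations are at most $\sigma/(\lambda\sqrt n)$. This gives the entrywise bound for small $\alpha$.
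\end{proof}

\end{document}
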